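\documentclass[10pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm,palatino,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title{On a Vatutin--Mikhailov theorem for linear permutation statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $a,b\in\mathbb{R}^n$ be non-constant, let $R$ be the product of their ranges, and let $X=\sum_i a_ib_{\rho(i)}$, where $\rho$ is a uniformly random permutation. For zero-one vectors, $X$ is hypergeometric, and hence a sum of independent Bernoulli random variables. It is shown that, for arbitrary $a$ and $b$,
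\[
\Exp(e^{\theta X})\neq 0\,,\quad\text{when }\ |\im\theta|<\pi/R\,,
\]
and that the constant $\pi$ is best possible. Furthermore, it is shown that $X$ can be coupled with a sum $N$ of independent Bernoulli random variables so that
\[
|X-\min X-hN|\le 3h/2\quad\text{almost surely},
\]
where $h=R$ if $a$ or $b$ takes only two values, and $h=2R$ otherwise. The same methods give Bennett's inequality with the exact variance, as well as the bound $\Prb(X>\Exp(X))\ge \frac12-0.313\,h/\sqrt{\Var(X)}$. The proofs rest on a real-rootedness theorem for permanents with monotone columns, and on an inequality which replaces the lattice inversion formula.
\end{abstract}

\section{Introduction, related work and main results}

We write $[n]=\{1,\ldots,n\}$, we write $\ii$ for the imaginary unit, and we write $\per$ for the permanent. Let $a,b\in\mathbb{R}^n$ be non-constant vectors, and let $\rho$ be a uniformly random permutation of $[n]$. The subject of this article is the \emph{linear permutation statistic}
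\[
X=\sum_{i=1}^n a_i\,b_{\rho(i)}
\]
of Wald and Wolfowitz~\cite{WW}. Its mean and variance are
\[
\mu=n\,\bar a\,\bar b\qquad\text{and}\qquad
\sigma^2=\frac{1}{n-1}\sum_{i}(a_i-\bar a)^2\sum_j(b_j-\bar b)^2\,,
\]
and its smallest and largest values are denoted by $x_-$ and $x_+$. We also set
\[
R=(\max a-\min a)(\max b-\min b)\,,\qquad
h=\begin{cases}R,&\text{if $a$ or $b$ takes only two values,}\\ 2R,&\text{otherwise.}\end{cases}
\]

If $a$ and $b$ are zero-one vectors, having $i$ and $k$ ones, then $X$ has the hypergeometric distribution $\text{Hyp}(n,i,k)$. If only $b$ is a zero-one vector, then $X$ is the sum of a sample without replacement from the population $a$. This is the setting of the Manickam--Mikl\'os--Singhi conjecture, which has recently been proved (see~\cite{FC,WL}). The general case includes the permutation test for correlation and Spearman's rank statistic. In terms of the smuggling problem of Ai and Pelekis~\cite{AP}, $X$ is the amount seized when the $i$-th agent carries a load $a_i$, the $j$-th checkpoint confiscates a fraction $b_j$ of a load, and agents are matched to checkpoints at random.

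Ai and Pelekis ask how small the probability of exceeding the mean can be in the hypergeometric case. They point out that much of what is known comes from a single structural fact, due to Vatutin and Mikhailov~\cite{VM}: the generating polynomial of a hypergeometric random variable $H$ has only real zeros, so that $H$ is a sum of independent Bernoulli random variables. For instance, every such sum $N$ satisfies (see~\cite[Formula~(17)]{MS})
\begin{equation}\label{BE}
\sup_{x}\left|\Prb(N\le x)-\Phi\left(\frac{x-\Exp(N)}{\sqrt{\Var(N)}}\right)\right|\le\frac{0.5583}{\sqrt{\Var(N)}}\,,
\end{equation}
where $\Phi$ is the standard normal distribution function. A refinement due to Mattner~\cite{Mattner} gives
\begin{equation}\label{mattner}
\Prb(H>\Exp(H))\ge\frac12-\frac{0.3440}{\sqrt{\Var(H)}}\,,
\end{equation}
and sharp constant bounds for small variance are due to Ai, Karagiannis, Ku\v{z}elka and Pelekis~\cite{AKKP}.

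How much of the Vatutin--Mikhailov theorem survives when both vectors are arbitrary? When one of them takes two values, the theory of strongly Rayleigh measures~\cite{BBL} is available. That theory does not cover random permutations, because the events $\{\rho(1)=1\}$ and $\{\rho(2)=2\}$ are positively correlated. The moment generating function of $X$ is the permanent $\frac{1}{n!}\per(e^{\theta a_ib_j})$. A theorem of Barvinok~\cite{Barvinok}, on matrices close to the all-ones matrix, shows that it has no zeros when $R|\theta|$ is small. Our first result gives the optimal zero-free strip, with no restriction on the real part of $\theta$.

\begin{theorem}\label{main1}
Let $b_1,\ldots,b_n\in[0,1]$, and let $\zeta_1,\ldots,\zeta_n$ be complex numbers such that $|\im\zeta_i-\im\zeta_j|<\pi$ for all $i,j$. Then $\per(e^{\zeta_ib_j})\ne0$. In particular, every linear permutation statistic satisfies
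\[
\Exp(e^{\theta X})\ne0\,,\quad\text{when }\ |\im\theta|<\pi/R\,.
\]
\end{theorem}

For zero-one vectors the second statement is exactly the Vatutin--Mikhailov theorem, and every non-constant hypergeometric random variable shows that $\pi$ cannot be increased. The first statement implies that a monomial symmetric polynomial with largest exponent $d$ does not vanish when its variables lie in an open sector of angle $\pi/d$. The case $d=1$ is the classical half-plane property of the elementary symmetric polynomials.

Our second result says that the representation by independent summands survives as well, up to an error which does not depend on $n$.

\begin{theorem}\label{main2}
For every linear permutation statistic $X$ there are a sum $N$ of finitely many independent Bernoulli random variables and a coupling of $X$ and $N$ such that
\[
|X-(x_-+hN)|\le\frac{3h}{2}\quad\text{almost surely}.
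\]
Moreover, $|x_-+h\,\Exp(N)-\mu|\le h/2$ and $|h^2\Var(N)-\sigma^2|\le h^2/4$.
\end{theorem}

Thus every tail probability of $X$, however far from the mean, lies between two tail probabilities of one and the same independent sum, at thresholds which differ by $3h$. This notion of approximation is borrowed from Ghosh, Liggett and Pemantle~\cite[Section~4]{GLP}, who proposed it for linear forms in strongly Rayleigh variables; see also~\cite[Section~4]{TT}.

We then return to the probability of exceeding the mean. Let
\[
\Psi(s)=\frac1\pi\int_0^\pi e^{-s^2(1-\cos t)}\,dt=e^{-s^2}I_0(s^2)\,,
\]
where $I_0$ is the modified Bessel function. We have $s\Psi(s)\to1/\sqrt{2\pi}$ as $s\to\infty$, and the maximum of $s\Psi(s)$ is $0.4688\ldots$ (see~\cite{BCV}).

\begin{theorem}\label{main3}
Every linear permutation statistic satisfies
\[
\Prb(X>\mu)\,\ge\,\frac12-\frac23\,\Psi(\sigma/h)\,\ge\,\frac12-\frac{0.313\,h}{\sigma}\,.
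\]
The factor $2/3$ is best possible, already for hypergeometric random variables.
\end{theorem}

In the hypergeometric case we have $h=1$, so that Theorem~\ref{main3} improves upon~\eqref{mattner}. We also obtain the following.

\begin{corollary}\label{cor}
Let $g(u)=(1+u)\log(1+u)-u$. Every linear permutation statistic satisfies
\[
\Prb(X-\mu\ge x)\le\exp\left(-\frac{\sigma^2}{h^2}\,g\Big(\frac{hx}{\sigma^2}\Big)\right)\le\exp\left(-\frac{x^2}{2\sigma^2+2hx/3}\right),\quad\text{for }x\ge0\,,
\]
as well as
\[
\sup_x\left|\Prb(X\le x)-\Phi\Big(\frac{x-\mu}{\sigma}\Big)\right|\le\frac{3h}{2\sigma}\,.
\]
\end{corollary}

Inequalities of Bernstein and Bennett type for permutation statistics may be found in~\cite{Barber,BDR,Polaczyk}. The point of the first bound is that the variance enters with no additional factor. The order of the second bound is due to Bolthausen~\cite{Bolthausen}, who treats general arrays; our contribution there is the small explicit constant. We do not know whether one may take $h=R$ for all $a$ and $b$.

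\section{Auxiliary results}

\subsection{Zero-free tubes}

Let $f$ be an entire function on $\mathbb{C}^d$. We call $y\in\mathbb{R}^d$ \emph{good} for $f$ if $f(x+\ii y)\neq0$ for every $x\in\mathbb{R}^d$. The following lemma is a form of Bochner's tube theorem (see~\cite[Section~2.5]{Hormander}). We include a proof by the standard method of analytic discs.

\begin{lemma}\label{tube}
Let $y_0,v_1,\ldots,v_m\in\mathbb{R}^d$. Suppose that $y_0+sv_l$ is good for every $l\in[m]$ and every $s\in[0,1)$. Then $y_0+\sum_lc_lv_l$ is good whenever $c_l\ge0$ and $\sum_lc_l<1$.
\end{lemma}
\begin{proof}
Since $\sum_l c_l<1$, there are smooth functions $u_1,\ldots,u_m$ from the unit circle to $[0,1)$, with pairwise disjoint supports, such that $u_l$ has mean $c_l$. Let $W_l$ be holomorphic in the unit disc and continuous on its closure, with $\im W_l=u_l$ on the circle and $W_l(0)=\ii c_l$. Fix $x\in\mathbb{R}^d$, and set
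\[
F_s(w)=f\Big(x+\ii y_0+s\sum_lW_l(w)v_l\Big)\,,\quad\text{for } s\in[0,1]\,.
\]
At each point of the circle at most one $u_l$ is non-zero, so no $F_s$ vanishes on the circle. The function $F_0$ is a non-zero constant. By the argument principle, $F_1$ has no zeros in the disc. In particular $F_1(0)\ne0$, as required.
\end{proof}

\subsection{Permanents with monotone columns}

We will need the multivariate form of the monotone column permanent theorem.

\begin{theorem}[Br\"and\'en, Haglund, Visontai, Wagner~\cite{BHVW}]\label{MCP}
Let $(d_{ij})$ be a real $n\times n$ matrix whose columns are all non-increasing, or all non-decreasing. If $\im z_j>0$ for every $j$, then $\per(z_j+d_{ij})\ne0$.
\end{theorem}

Inequalities between vectors are understood coordinatewise, and a vector or matrix is \emph{positive} if all its entries are. Given an $(n-s)\times n$ matrix $C$ and vectors $x_1,\ldots,x_s\in\mathbb{C}^n$, let $P_C(x_1,\ldots,x_s)$ be the permanent of the matrix whose rows are $x_1,\ldots,x_s$, followed by the rows of $C$. The next result is the main ingredient in the proof of Theorem~\ref{main1}.

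\begin{theorem}\label{twochains}
Let $0\le s\le n$, and let $C$ be a positive $(n-s)\times n$ matrix. Let
\[
\alpha_1\ge\cdots\ge\alpha_s\ge0\qquad\text{and}\qquad 0\le\beta_1\le\cdots\le\beta_s
\]
be vectors in $\mathbb{R}^n$ such that each $\alpha_i+\beta_i$ is positive. Then
\[
P_C(t\alpha_1+\beta_1,\ldots,t\alpha_s+\beta_s)\ne0\,,\quad\text{for all }\ t\in\mathbb{C}\setminus(-\infty,0]\,.
\]
\end{theorem}
\begin{proof}
We first show that, for real vectors $d_1\le\cdots\le d_s$,
\begin{equation}\label{MCPC}
P_C(z+d_1,\ldots,z+d_s)\ne0\,,\quad\text{when $\im z$ is positive}.
\end{equation}
Let $c_1,\ldots,c_{n-s}$ be the rows of $C$. For large $K$ we have $d_s\le Kc_1\le K^2c_2\le\cdots$, so Theorem~\ref{MCP} applies to the matrix with rows $z+d_i$ and $z+K^mc_m$. Divide the row $z+K^mc_m$ by $K^m$, and let $K\to\infty$. The limit is the polynomial in~\eqref{MCPC}, which is not identically zero. Hence~\eqref{MCPC} follows from Hurwitz's theorem.

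We now use induction on $s$, for all $C$ simultaneously. The case $s=0$ is clear. The polynomial in the statement is positive at $t=1$. Hence, by Hurwitz's theorem, we may assume that $u:=\alpha_s$ and $v:=\beta_1$ are positive. Consider the entire function
\[
f(\theta_1,\theta_2,\theta_3)=P_C(x_1,\ldots,x_s)\,,\quad\text{where }\ x_i=e^{\theta_1}(\alpha_i-u)+e^{\theta_2}u+e^{\theta_3}v+(\beta_i-v)\,.
\]
We have to show that $f(\theta,\theta,0)\ne0$ when $|\im\theta|<\pi$. Let $0\le\varphi<\pi$. The following points are good for $f$.
\begin{enumerate}
\item The point $(\varphi,\varphi,\varphi)$. Here $x_i=e^{\ii\varphi}\alpha_i'+(\beta_i-v)$, with positive vectors $\alpha_1'\ge\cdots\ge\alpha_s'$. In particular $x_1=e^{\ii\varphi}\alpha_1'$. We take out the factor $e^{\ii\varphi}$, append $\alpha_1'$ to $C$, and apply the inductive hypothesis to $x_2,\ldots,x_s$.
\item The point $(\varphi,0,0)$. Here $x_i=e^{\theta_1}(\alpha_i-u)+\beta_i'$, with positive vectors $\beta_1'\le\cdots\le\beta_s'$. In particular $x_s=\beta_s'$. We append this row to $C$, and apply the inductive hypothesis to $x_1,\ldots,x_{s-1}$.
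\item The points $(\pi,\psi,\psi')$ with $\psi,\psi'\in(0,\pi)$. Here $e^{\theta_1}<0$, so the real vectors $d_i=e^{\theta_1}(\alpha_i-u)+\beta_i-v$ are non-decreasing in $i$. We apply~\eqref{MCPC} with $z=e^{\theta_2}u+e^{\theta_3}v$.
\end{enumerate}
By the first two items and Lemma~\ref{tube}, the point $(\varphi,\varphi/2,\varphi/2)$ is good for $0\le\varphi<\pi$. By the third item it is also good for $\varphi=\pi$. We may therefore apply Lemma~\ref{tube} again, this time with
\[
y_0=(\pi,\pi/2,\pi/2)\,,\qquad v_1=-y_0\,,\qquad v_2=(0,\pi/2,-\pi/2)\,.
\]
For $0<\varphi<\pi$ and $0<\varepsilon<1/2$, the choice $c_1=1-\varphi/\pi$ and $c_2=(1-2\varepsilon)\varphi/\pi$ shows that $(\varphi,(1-\varepsilon)\varphi,\varepsilon\varphi)$ is good. The function $\theta\mapsto f(\theta,(1-\varepsilon)\theta,\varepsilon\theta)$ is positive on the real line and commutes with complex conjugation. Hence it has no zeros in the strip $|\im\theta|<\pi$. The result follows from Hurwitz's theorem, upon letting $\varepsilon\to0$.
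\end{proof}

\subsection{Alternating sums}

The following elementary lemma is needed for Theorem~\ref{main2}.

\begin{lemma}\label{alt}
Let $P(z)=\sum_lP_lz^l$ be a positive multiple of $z^m(z+s_1)\cdots(z+s_d)$, where $m\in\mathbb{Z}$ and all $s_l>0$. Let $u>0$, and set $\nu=m+|\{l:s_l<u\}|$. Define
\[
A_j=\sum_{l<j}(-1)^{j-1-l}P_lu^l\qquad\text{and}\qquad B_j=\sum_{l\ge j}(-1)^{l-j}P_lu^l\,.
\]
Then $A_j\ge0$ for $j\le\nu+1$, and $B_j\ge0$ for $j\ge\nu$.
\end{lemma}
\begin{proof}
By rescaling $z$ we may assume that $u=1$. We have $B_j-A_j=(-1)^jP(-1)$ and $(-1)^\nu P(-1)\ge0$. Hence $B_\nu\ge A_\nu$ and $A_{\nu+1}\ge B_{\nu+1}$. It is therefore enough to show that $A_j\ge0$ for $j\le\nu$, and that $B_j\ge0$ for $j\ge\nu+1$.

This is clear when $d=0$. Multiplying $P$ by $z+s$ replaces $A_j$ by $sA_j+A_{j-1}$ and $B_j$ by $sB_j+B_{j-1}$, and it replaces $\nu$ by some $\nu'\in\{\nu,\nu+1\}$. If the lemma holds for $P$, then the first of these sums is non-negative for $j\le\nu'$, and the second for $j\ge\nu'+1$. The result follows by induction on $d$.
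\end{proof}

\section{Proof of Theorem~\ref{main1}}

We prove a slightly stronger statement, which allows additional positive rows. We write $e^{\zeta b}$ for the vector $(e^{\zeta b_j})_{j\in[n]}$, and $\mathbf{1}_I$ for the indicator vector of a set $I$.

\begin{lemma}\label{strong}
Let $b\in[0,1]^n$, and let $C$ be a positive $(n-s)\times n$ matrix. If $0\le\im\zeta_i<\pi$ for every $i\in[s]$, then
\[
P_C(e^{\zeta_1b},\ldots,e^{\zeta_sb})\ne0\,.
\]
\end{lemma}
\begin{proof}
After permuting the columns and multiplying rows by non-zero constants, we may assume that $0=b_1\le\cdots\le b_n\le1$.

Suppose first that $\zeta_i=r_i+\ii\varphi$, with the same $\varphi$ for every $i$. Order the rows so that $r_1\ge\cdots\ge r_s$. For $\gamma\in\mathbb{C}^n$, let
\[
f(\gamma)=P_C(x_1,\ldots,x_s)\,,\quad\text{where }\ x_{ij}=e^{r_ib_j+\gamma_j}\,.
\]
Fix $m\in[n-1]$, and multiply the $i$-th row by $e^{-r_ib_m}$. The modulus of the $(i,j)$ entry becomes $e^{r_i(b_j-b_m)+\re\gamma_j}$. This is non-increasing in $i$ when $j>m$, and non-decreasing in $i$ when $j\le m$. Apply Theorem~\ref{twochains}, with $\alpha_i$ supported on $\{j>m\}$, with $\beta_i$ supported on $\{j\le m\}$, and with $t=e^{\ii\psi}$. It shows that $\psi\mathbf{1}_{\{j>m\}}$ is good for $f$ whenever $0\le\psi<\pi$. Since
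\[
\varphi b=\sum_{m=1}^{n-1}\frac{\varphi(b_{m+1}-b_m)}{\pi}\cdot\pi\mathbf{1}_{\{j>m\}}\,,
\]
Lemma~\ref{tube} gives $f(\ii\varphi b)\ne0$, which is the assertion in this case.

Now consider $\tilde f(\zeta)=P_C(e^{\zeta_1b},\ldots,e^{\zeta_sb})$. For $I\subseteq[s]$ and $0\le\varphi<\pi$, the point $\varphi\mathbf{1}_I$ is good for $\tilde f$. Indeed, the rows outside $I$ are then positive and can be appended to $C$, so that the previous case applies. By decomposing into level sets, every $y\in[0,\pi)^s$ can be written as $\sum_lc_l\pi\mathbf{1}_{I_l}$, with $c_l\ge0$ and $\sum_lc_l=\max y/\pi<1$. Another application of Lemma~\ref{tube} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main1}]
Adding the same constant to every $\zeta_i$ multiplies the permanent by a non-zero number. Hence the first statement is the case $s=n$ of Lemma~\ref{strong}. For the second statement, we may translate $b$ and move a scalar factor from $b$ to $a$, so that $b\in[0,1]^n$ and $a$ has range $R$. This changes $X$ by a constant only. Now take $\zeta_i=\theta a_i$.
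\end{proof}

\section{Two consequences of the zero-free strip}\label{sec:cons}

From now on we allow a constant to be added to $X$. In this section we assume that $X$ has been scaled so that
\begin{equation}\label{scale}
h<1\,.
\end{equation}
Let $G(\theta)=\Exp(e^{\theta X})$. By Theorem~\ref{main1}, the function $\Lambda=\log G$, taken real on the real line, is holomorphic for $|\im\theta|<\pi/R$. This region contains the closed strip $S=\{|\im\theta|\le\pi\}$. Since $X$ takes finitely many values, we have
\begin{equation}\label{ends}
\Lambda(\theta)-\theta x_\pm\to\log\Prb(X=x_\pm)\,,\quad\text{as }\ \re\theta\to\pm\infty\,,
\end{equation}
uniformly in $\im\theta$. We define
\[
\eta(r)=\frac1\pi\im\Lambda(r+\ii\pi)\qquad\text{and}\qquad p_r=\frac{1}{1+e^r}\,,\qquad\text{for } r\in\mathbb{R}\,.
\]

\subsection{A Bernoulli representation}

The reflection argument in the next proof is adapted from Michelen and Sahasrabudhe~\cite{MiSa}.

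\begin{lemma}\label{pick}
We have $\im\Lambda'(\theta)\ge0$, when $0\le\im\theta\le\pi$.
\end{lemma}
\begin{proof}
Suppose first that $R<1/2$. Let $u(r,t)=\log|G(r+\ii t)|$, and fix $\tau\in(0,\pi]$. The function $u(r,t)-u(r,2\tau-t)$ is harmonic for $0\le t\le\tau$. It vanishes for $t=\tau$, and it is non-negative for $t=0$ because $|G(r+2\ii\tau)|\le G(r)$. By~\eqref{ends} it tends to $0$ as $|r|\to\infty$. The maximum principle shows that it is non-negative. Therefore $\im\Lambda'(r+\ii\tau)=-\partial_tu(r,\tau)\ge0$.

In the remaining case $R<1$ and one of the vectors takes two values. We may assume that $b\in\{0,1\}^n$ and $a\in[0,R]^n$, and ignore the additive constant. Then
\[
X=\int_0^RH_w\,dw\,,\quad\text{where }\ H_w=\sum_{i:\,a_i>w}b_{\rho(i)}\,.
\]
Consider the polynomial $q_w(y)=\Exp(e^{\theta X}y^{H_w})$. It is equal to $\frac1{n!}\per(e^{\zeta_ib_j})$, with $\zeta_i=\theta a_i+\mathbf{1}_{\{a_i>w\}}\log y$. If $-\pi<\arg y\le0$, then the imaginary parts of the $\zeta_i$ differ by less than $\pi$. Hence the zeros $y_l$ of $q_w$ satisfy $\im y_l\ge0$ and $y_l\ne1$. It follows that $q_w'(1)/q_w(1)=\sum_l(1-y_l)^{-1}$ has non-negative imaginary part. Integrating this quantity over $w$ gives $\Lambda'(\theta)$.
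\end{proof}

By Lemma~\ref{pick} and~\eqref{ends}, for each $t\in(0,\pi]$ the real-analytic function $r\mapsto\im\Lambda(r+\ii t)$ increases strictly from $tx_-$ to $tx_+$. In particular, $\eta$ increases strictly from $x_-$ to $x_+$.

\begin{lemma}\label{rep}
For $|\im\theta|<\pi$ we have
\begin{equation}\label{repf}
\Lambda(\theta)=\eta(-\infty)\,\theta+\int_{\mathbb{R}}\log(1-p_r+p_re^\theta)\,d\eta(r)\,.
\end{equation}
In particular, $\mu=x_-+\int p_r\,d\eta(r)$ and $\sigma^2=\int p_r(1-p_r)\,d\eta(r)$.
\end{lemma}
\begin{proof}
The imaginary parts of the two sides are bounded harmonic functions on the strip $0<\im\theta<\pi$, and both vanish on the real line. As $\theta\to r_0+\ii\pi$, the argument of $e^r+e^\theta$ tends to $\pi$ if $r<r_0$, and to $0$ if $r>r_0$. Hence both imaginary parts tend to $\pi\eta(r_0)$. They are therefore equal, by the Phragm\'en--Lindel\"of principle. Finally, both sides of~\eqref{repf} vanish at $\theta=0$.
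\end{proof}

\subsection{An inversion inequality}

For real numbers $x$ and $r$, define
\[
L(x,r)=\Exp\left(e^{r(X-x)}\sin\big(\pi(x-X)\big)\mathbf{1}_{\{X<x\}}\right),\qquad
U(x,r)=\Exp\left(e^{r(X-x)}\sin\big(\pi(X-x)\big)\mathbf{1}_{\{X>x\}}\right).
\]
Note that
\begin{equation}\label{UL}
U(x,r)-L(x,r)=e^{-rx}\,|G(r+\ii\pi)|\,\sin\big(\pi(\eta(r)-x)\big)\,.
\end{equation}

\begin{lemma}\label{sign}
We have $L(x,r)\ge0$ when $x\le\eta(r)+1$, and $U(x,r)\ge0$ when $x\ge\eta(r)-1$.
\end{lemma}
\begin{proof}
We use induction on $n$, assuming only that $R<1$ and allowing constant vectors. If $X$ is constant, then $\eta(r)=X$ and the statement is clear. Otherwise we may assume that $b\in[0,1]^n$, that $a\in[0,R]^n$, and that $a_n=0$.

Conditionally on $\rho(n)=j$, the variable $X$ is a statistic of the same kind, with $n-1$ terms and with product of ranges at most $R$. Let $G_j,\eta_j,L_j,U_j$ be the corresponding functions. Then $G$, $L$ and $U$ are the averages over $j$ of $G_j$, $L_j$ and $U_j$.

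Apply Lemma~\ref{strong} with $C$ consisting of a single positive row $\lambda$. It shows that $\sum_j\lambda_jG_j(\theta)\ne0$ for $0\le\im\theta<\pi/R$, and hence for $|\im\theta|<\pi/R$. In particular $G_j+cG$ has no zeros in $S$, for every $c>0$. So $G_j/G$ takes no value in $(-\infty,0]$ on $S$, and its argument stays in $(-\pi,\pi)$. This means that
\[
|\eta_j(r)-\eta(r)|<1\,,\quad\text{for every } j\,.
\]
The inductive hypothesis now gives $L(x,r)\ge0$ for $x\le\eta(r)$, and $U(x,r)\ge0$ for $x\ge\eta(r)$. If $\eta(r)\le x\le\eta(r)+1$, then~\eqref{UL} gives $L\ge U\ge0$. If $\eta(r)-1\le x\le\eta(r)$, then it gives $U\ge L\ge0$.
\end{proof}

Let $\Gamma$ be a rectifiable path in $S\setminus(-\infty,0]$ from $r-\ii\pi$ to $r+\ii\pi$. For a bounded random variable $Y$, set
\[
J_Y(x,r)=\frac{1}{2\pi\ii}\int_\Gamma\frac{\Exp(e^{\theta(Y-x)})}{1-e^{-\theta}}\,d\theta\,.
\]
The value does not depend on the choice of $\Gamma$. If $Y-x$ is integer-valued, then $J_Y(x,r)=\Prb(Y\ge x)$, as is seen from~\eqref{kernel} below. Although $X$ need not lie on any lattice, one half of this identity remains true for it.

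\begin{theorem}\label{inv}
Assume~\eqref{scale}. If $|\eta(r)-x|\le1$, then $\Prb(X\ge x)\le J_X(x,r)$.
\end{theorem}
\begin{proof}
Let $y$ be real. Close $\Gamma$ along the two edges of $S$, to the left when $y\ge0$ and to the right when $y<0$. The residue theorem gives
\begin{equation}\label{kernel}
\frac{1}{2\pi\ii}\int_\Gamma\frac{e^{\theta y}}{1-e^{-\theta}}\,d\theta=
\begin{cases}
\displaystyle 1+\frac{\sin(\pi y)}{\pi}\int_{-\infty}^r\frac{e^{vy}}{1+e^{-v}}\,dv\,,& y\ge0\,,\\[3mm]
\displaystyle -\frac{\sin(\pi y)}{\pi}\int_r^{\infty}\frac{e^{vy}}{1+e^{-v}}\,dv\,,& y<0\,.
\end{cases}
\end{equation}
Putting $y=X-x$ and taking expectations, we obtain
\[
J_X(x,r)-\Prb(X\ge x)=\frac1\pi\int_{-\infty}^r\frac{U(x,v)}{1+e^{-v}}\,dv+\frac1\pi\int_r^\infty\frac{L(x,v)}{1+e^{-v}}\,dv\,.
\]
Since $\eta$ is increasing, we have $\eta(v)\le x+1$ in the first integral and $\eta(v)\ge x-1$ in the second. Both integrands are non-negative, by Lemma~\ref{sign}.
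\end{proof}

\section{Proof of Theorem~\ref{main2}}

Let $\kappa$ be a bounded, non-decreasing, integer-valued function on $\mathbb{R}$ with unit jumps. Let $N_\kappa$ be the sum of the constant $\kappa(-\infty)$ and of independent Bernoulli random variables, one of parameter $p_r$ for each jump $r$ of $\kappa$. Then $\log\Exp(e^{\theta N_\kappa})$ is given by~\eqref{repf}, with $\kappa$ in place of $\eta$. The approximating variable will be obtained by rounding $\eta$.

\begin{lemma}\label{dom}
Assume~\eqref{scale}, and let $\kappa=\lceil\eta\rceil$. Then $\Prb(X\ge j)\le\Prb(N_\kappa\ge j)$ for every integer $j$.
\end{lemma}
\begin{proof}
If $j\le x_-$ then the right side is $1$, and if $j\ge x_++1$ then the left side is $0$. Otherwise we can choose $r$ such that $j-1<\eta(r)<j$. Set $c=e^r$, and let
\[
P(z)=\Exp(z^{N_\kappa})\qquad\text{and}\qquad F(z)=G(\log z)/P(z)\,,\quad\text{for } z\in\mathbb{C}\setminus(-\infty,0]\,.
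\]
For $0<\im\theta<\pi$, an integration by parts in~\eqref{repf} gives
\[
\im\log F(e^\theta)=\int_{\mathbb{R}}\big(\eta(v)-\kappa(v)\big)\,k_\theta(v)\,dv\,,\quad\text{where }\ k_\theta(v)=-\frac{\partial}{\partial v}\arg(e^v+e^\theta)\,.
\]
The kernel $k_\theta$ is positive and has integral $\im\theta$, while $-1\le\eta-\kappa\le0$. Hence $\im F\le0$ on the upper half-plane. Also, $F$ is positive on $(0,\infty)$. Every holomorphic function on $\mathbb{C}\setminus(-\infty,0]$ with these two properties is a Stieltjes function (see~\cite[Corollary~7.4]{SSV}); that is,
\[
F(z)=\gamma+\int_{[0,\infty)}\frac{d\omega(u)}{z+u}\,,
\]
for some $\gamma\ge0$ and some positive measure $\omega$ with $\int(1+u)^{-1}d\omega(u)<\infty$. Since $F(1)=1$, it follows that
\[
\frac{P(z)-G(\log z)}{z-1}=\int_{[0,\infty)}\frac{P(z)}{z+u}\cdot\frac{d\omega(u)}{1+u}\,.
\]
The integrand defining $J_{N_\kappa}(j,r)-J_X(j,r)$ has no pole at $\theta=0$. We may therefore integrate along the vertical segment and substitute $z=e^\theta$. This yields
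\begin{equation}\label{diff}
\Prb(N_\kappa\ge j)-J_X(j,r)=\int_{[0,\infty)}\left(\frac1{2\pi\ii}\oint_{|z|=c}\frac{P(z)\,z^{-j}}{z+u}\,dz\right)\frac{d\omega(u)}{1+u}\,.
\end{equation}
To justify the exchange of integrals, note that $P(-c)\ne0$, so $F$ is bounded near $-c$. By Stieltjes inversion, $\omega$ has a bounded density near $c$. On the other hand, $\oint|z+u|^{-1}|dz|$ has only a logarithmic singularity at $u=c$.

Now expand $1/(z+u)$ in a geometric series, and use the notation of Lemma~\ref{alt}. Recall that $\kappa(r)=j$. For $u>c$ the expression in parentheses in~\eqref{diff} equals $u^{-j}A_j$, and we have $\nu\ge j$. For $0<u<c$ it equals $u^{-j}B_j$, and we have $\nu\le j$. For $u=0$ it equals $P_j$. In each case it is non-negative. Thus $\Prb(N_\kappa\ge j)\ge J_X(j,r)$, and the result follows from Theorem~\ref{inv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main2}]
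Translate $X$ so that $x_-=0$, and assume for the moment that~\eqref{scale} holds. Let $\kappa=\lceil\eta-1/2\rceil$ and $N=N_\kappa$. Since $\kappa(-\infty)=0$, the variable $N$ is a sum of at most $x_++1$ independent Bernoulli random variables.

We apply Lemma~\ref{dom} to $X-1/2$ and to $-X-1/2$. The rounded function of the first variable is $\kappa$. That of the second is $\lceil-\eta(-r)-1/2\rceil$, which equals $-\kappa(-r)$ away from the jumps. Since $p_{-r}=1-p_r$, it produces a random variable distributed as $-N$. Hence, for every integer $j$,
\[
\Prb(X\ge j+1/2)\le\Prb(N\ge j)\qquad\text{and}\qquad\Prb(X\le j-1/2)\le\Prb(N\le j)\,.
\]
Under the quantile coupling, the event on the left of each inequality is almost surely contained in the event on the right. Therefore $|X-N|<3/2$ almost surely.

Next, $|\eta-\kappa|\le1/2$, and the functions $p_r$ and $p_r(1-p_r)$ have total variation $1$ and $1/2$, respectively. Integrating by parts in the formulas of Lemma~\ref{rep} gives $|\mu-\Exp(N)|\le1/2$ and $|\sigma^2-\Var(N)|\le1/4$.

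In general, apply the above to $X/h'$ with $h'>h$, and let $h'\downarrow h$. The number of Bernoulli summands stays bounded. Hence their parameters, and the joint law of $(X,N)$, converge along a subsequence. The limit has the required properties.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Assume~\eqref{scale}. For real $\theta$, Lemma~\ref{rep} gives
\[
\Lambda''(\theta)=\int\frac{p_r(1-p_r)e^\theta}{(1-p_r+p_re^\theta)^2}\,d\eta(r)\le\sigma^2e^{|\theta|}\,.
\]
Integrate twice, apply the result to $X/h'$, and let $h'\downarrow h$. We obtain, for general $X$ and $\theta\ge0$,
\[
\log\Exp(e^{\theta(X-\mu)})\le\frac{\sigma^2}{h^2}\big(e^{h\theta}-1-h\theta\big)\,.
\]
The first assertion follows from Markov's inequality with $h\theta=\log(1+hx/\sigma^2)$, and from the standard bound $g(u)\ge u^2/(2+2u/3)$.

For the second assertion we may assume that $h=1$ and $\sigma\ge3/2$. Let $N$ be as in Theorem~\ref{main2}, and let $s^2=\Var(N)$. Then $s^2\ge8\sigma^2/9$ and $|\log(s/\sigma)|\le9/(64\sigma^2)$. Moreover, $X-\mu$ and $N-\Exp(N)$ differ by at most $2$. By~\eqref{BE}, the supremum in question is at most
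\[
\frac{0.5583}{s}+\frac{|\log(s/\sigma)|}{\sqrt{2\pi e}}+\frac{2}{\sqrt{2\pi}\,\sigma}\le\frac{0.593+0.023+0.798}{\sigma}<\frac{3}{2\sigma}\,.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{main3}}

We will evaluate the integral in Theorem~\ref{inv} along the path of steepest descent. Assume~\eqref{scale}, and translate $X$ so that $\mu=0$. Then~\eqref{repf} reads
\begin{equation}\label{cent}
\Lambda(\theta)=\int\big(\log(1-p_r+p_re^\theta)-p_r\theta\big)\,d\eta(r)\,.
\end{equation}
Since $x_-<0<x_+$, for each $t\in(0,\pi]$ there is a unique $r(t)$ for which $\Lambda(r(t)+\ii t)$ is real. The function $r(t)$ is continuous. It is smooth on $(0,\pi)$, because~\eqref{cent} shows that $\im\Lambda'>0$ in the open strip $0<\im\theta<\pi$. Set
\[
\theta(t)=r(t)+\ii t\,,\qquad z=z(t)=e^{\theta(t)}\,,\qquad v(t)=-\Lambda(\theta(t))\,,\qquad\beta(t)=\arg(z-1)-\frac\pi2\,.
\]

\begin{lemma}\label{path}
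For $0<t<\pi$ we have
\[
\frac{\sin t}{t}\le|z|\le\frac{t}{\sin t}\,,\qquad\beta(t)\le\frac{2t}{3}\,,\qquad v'(t)\ge\sigma^2\sin t\,.
\]
\end{lemma}
\begin{proof}
Let $\psi(p)=\arg(1-p+pz)-pt$. Then $\psi(0)=\psi(1)=0$, and
\[
\psi'(p)=\frac{|z|\sin t}{|1-p+pz|^2}-t\,.
\]
The denominator is convex in $p$, so the set where $\psi'>0$ is an interval. If $|z|\sin t>t$, then this interval contains $0$, and so $\psi>0$ on $(0,1)$. If $\sin t>t|z|$, then it contains $1$, and so $\psi<0$ on $(0,1)$. Both alternatives contradict the identity $\int\psi(p_r)\,d\eta(r)=\im\Lambda(\theta(t))=0$. This proves the first assertion.

Since $|\beta|\le\pi/2$, for the second assertion we may assume that $t<3\pi/4$. We have
\[
\tan\beta=\frac{|z|^{-1}-\cos t}{\sin t}\le\frac{t-\sin t\cos t}{\sin^2t}\,.
\]
The right side is at most $\tan(2t/3)$ if and only if $t\cos(2t/3)\le\sin t\cos(t/3)$. With $y=2t/3$, this is Huygens' inequality $3y\le2\sin y+\tan y$ on $(0,\pi/2)$. It follows by integrating $3\le2\cos y+\cos^{-2}y$, which is an instance of the arithmetic-geometric mean inequality.

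Finally, $v'=-\Lambda'(\theta)\theta'$ is real, $\im\theta'=1$ and $\im\Lambda'(\theta)>0$. Hence $v'>0$ and $v'\ge|\Lambda'(\theta)|$. Differentiating~\eqref{cent}, we find
\[
\frac{z}{(z-1)^2}\,\Lambda'(\theta)=\int p_r(1-p_r)\left(\frac1{z-1}+\frac{1-p_r}{1-p_r+p_rz}\right)d\eta(r)\,.
\]
Both terms in the parentheses have negative imaginary part, and that of the first is $-|z|\sin t/|z-1|^2$. Taking absolute values gives $|\Lambda'(\theta)|\ge\sigma^2\sin t$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main3}]
We keep the above normalization. By Lemma~\ref{path} we have $r(t)=O(t^2)$ as $t\to0$, so that $v(0+)=\beta(0+)=0$. The curve $\theta(t)$ is rectifiable, because it is a bounded part of a level set of a non-constant function which is harmonic in a neighborhood of $S$. Also, $\eta(r(\pi))=0$, so Theorem~\ref{inv} applies with $x=0$ and $r=r(\pi)$.

Let $\Gamma$ consist of the curve $\theta(t)$ and its mirror image, with a small circular detour to the right of the origin. As the detour shrinks, its contribution tends to $1/2$. Since $d\theta/(1-e^{-\theta})=d\log(z-1)$, we obtain
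\[
\Prb(X\ge0)\le\frac12+\frac1\pi\int_0^\pi e^{-v(t)}\,d\beta(t)\,.
\]
The function $e^{-v}$ is decreasing, and $\beta(t)\le2t/3$. An integration by parts therefore shows that
\[
\int_0^\pi e^{-v(t)}\,d\beta(t)\le\frac23\int_0^\pi e^{-v(t)}\,dt\le\frac23\int_0^\pi e^{-\sigma^2(1-\cos t)}\,dt\,.
\]
Hence $\Prb(X\ge0)\le\frac12+\frac23\Psi(\sigma)$. For general $X$, apply this inequality to $(\mu-X)/h'$, and let $h'\downarrow h$. It follows that $\Prb(X\le\mu)\le\frac12+\frac23\Psi(\sigma/h)$, which is the first inequality of the theorem. The second one holds because $\frac23\cdot0.469<0.313$.

It remains to show that $2/3$ cannot be decreased. Fix a positive integer $m$. As $k\to\infty$, the distribution $\text{Hyp}(mk^2,mk,k)$ has mean $m$, has variance tending to $m$, and converges to the law of a Poisson random variable $Y_m$ of mean $m$. It is classical that
\[
\Prb(Y_m>m)=\frac12-\frac{2/3+o(1)}{\sqrt{2\pi m}}\,,\quad\text{as }m\to\infty\,.
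\]
Since $\Psi(\sqrt m)=(1+o(1))/\sqrt{2\pi m}$, the result follows.
\end{proof}

\end{document}
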